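# Lower Bounds for Learning Clausal Theories via Inductive Belief Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive belief merging handles inconsistent data by choosing a concept at minimal total distance from the examples. For DNF of bounded width, Koriche and Quinqueton approximate this distance within a logarithmic factor. They ask whether a small factor is also achievable for Horn theories and first-order clausal theories. We show that, for their distance, it is not. Let $m$ be the number of examples to be covered and $n$ the size of the training set. For function-free clauses of unrestricted length, learned from finite interpretations, clauses with $n^k$ variables achieve the ratio $\lceil m/k\rceil$. For fixed $m>k$, any smaller ratio can require clauses with $\Omega(n^{k+1})$ variables. Moreover, no deterministic algorithm achieves a smaller ratio in time $O(n^{k+1-\delta})$ with $\delta>0$, even if it only estimates the distance. Hence the ratio $o(m)$ is impossible in deterministic polynomial time. These bounds use no complexity assumption, and they hold with one binary predicate and one mislabelled example. The ratio $m^{1-\varepsilon}$ is NEXP-hard for first-order theories and NP-hard for propositional Horn theories.

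## 1 Introduction

A learner that must fit every example fails as soon as its data are inconsistent. Koriche and Quinqueton [1] proposed to recover from this situation by *merging* the examples. Each example is charged the number of terms that must be added to a concept, or deleted from it, to classify that example correctly. The learner minimizes the total charge. The same objective is used in rule learning under the name of Hamming loss [2].

For DNF of bounded width, a greedy algorithm comes within a factor $O(\log m)$ of the optimum, where $m$ is the number of positive examples [1]. The method depends on listing all candidate terms. The conclusion of [1] therefore asks whether a small factor can be obtained for Horn theories and first-order clausal theories, where no short list is available. The trivial benchmark is the empty concept, which has ratio at most $m$ on any inconsistent training set.

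The closest earlier work concerns exact fitting. The least general generalization of several interpretations is described by their direct product [3, 4]. Willard [5] proved that testing whether a product maps homomorphically to a given structure is NEXP-complete, and ten Cate and Dalmau [6] extended this to directed graphs. Consequently, deciding whether one conjunctive query fits a training set is coNEXP-complete. Fitting queries may also be exponentially long, whereas the existence of a fitting union of queries is only coNP-complete [7]. Barceló et al. [8] obtain coNEXP-hardness for classifiers with a fixed number of conjunctive features. These results distinguish one query from two, or a fixed number from more. They leave room for an algorithm that gives up a logarithmic factor, and we know of no earlier NEXP-hardness result with a growing gap.

Large gaps are known in the propositional setting. Minimizing the number of terms in a consistent DNF is NP-hard to approximate within an almost linear factor [9, 10]. These bounds are conditional, they concern a different objective, and they leave factors such as $m/\log m$ open.

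We show that, in the first-order setting, a very simple strategy is optimal: generalize the examples $k$ at a time. This gives the ratio $\lceil m/k\rceil$. Any improvement forces the learner to pay for a product of $k+1$ examples, both in clause length and in deterministic running time. The main idea is to distribute the factors of one hard product among many examples, so that *every* sufficiently large group of examples contains all the factors.

Section 2 defines merging for clausal theories. Section 3 proves a gap theorem that turns a product homomorphism problem into a training set. Section 4 derives the first-order lower bounds and treats propositional Horn theories by a separate, more conventional reduction. Section 5 gives the algorithm that attains $\lceil m/k\rceil$, in polynomial time with an NP oracle.

## 2 Merging over Clausal Theories

We learn from interpretations [11]. To keep the orientation of [1], we work with the negation of a clausal theory, which is a disjunction of terms. Our positive examples are thus the interpretations that the clausal theory should reject.

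### 2.1 Preliminaries

We write $[m]=\{0,\dots,m-1\}$. A *structure* $A$ consists of a finite nonempty domain and a set of facts over a relational signature. Its size $\|A\|$ is the number of its elements and facts. A *graph* is a structure with a single binary predicate.

We write $A\to B$ if there is a *homomorphism* from $A$ to $B$, that is, a map which preserves facts. We write $A\to_v B$ if every induced substructure of $A$ with at most $v$ elements has a homomorphism to $B$. The *product* $\prod_j A_j$ has the Cartesian product as its domain, and a fact holds in it when it holds in every coordinate.

A *term* is an existentially quantified conjunction of literals, without constants or function symbols. Equality is allowed. A term *covers* the structures that satisfy it. It is *plain* if it consists of unnegated relational atoms, and *Horn* if it has at most one negated literal. Plain terms are the Boolean conjunctive queries, and Horn terms are the negations of Horn clauses. Each structure $A$ has a plain term $t_A$, with one variable per element and one atom per fact, which covers $B$ iff $A\to B$.

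A *language* $\mathcal L$ is any set of terms that contains all plain terms, including the empty one. A *concept* is a finite subset of $\mathcal L$, read as a disjunction. Our first-order lower bounds hold for every language.

A *training set* $E$ consists of structures labelled positive or negative. Throughout, $m\ge1$ is the number of positive examples and $n$ is the total size of all examples. Running times refer to random access machines with words of logarithmic length.

### 2.2 Merging via Groupings

The *weight* $w(t)$ of a term is the number of negative examples that it covers. An uncovered positive example is repaired by adding one term, and a negative example by deleting every term that covers it. The distance of [1] is therefore

$$d(\varphi,E)=\#\{\text{positive examples not covered by }\varphi\}+\sum_{t\in\varphi}w(t).$$

Let $d^*(E)$ be its minimum over all concepts. The empty concept shows that $d^*(E)\le m$.

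For a nonempty set $\Gamma$ of positive examples, let $w(\Gamma)$ be the least weight of a term of $\mathcal L$ that covers all of $\Gamma$. A *grouping* is a family of disjoint nonempty sets of positive examples. Its *cost* is the sum of their weights plus the number of positive examples left out.

**Lemma 1.** *Every grouping yields a concept whose distance is at most its cost, and the least cost of a grouping is $d^*(E)$.*

*Proof.* Given a grouping, take a lightest term for each group. Conversely, given a concept, assign each covered positive example to one term that covers it. The resulting grouping costs at most the distance of the concept. ∎

An algorithm has *ratio* $R$ if it returns either a number in $[d^*(E),R\,d^*(E)]$ or a grouping of cost at most $R\,d^*(E)$. It need not write down any term, so our time bounds will not be caused by long outputs.

*Example 1.* Let $\mathcal L$ consist of the plain terms. Take the directed cycles of lengths 3 and 5 as positive examples, and a loop and a symmetric edge as negative examples. Every term covers the loop, so treating the two positive examples separately costs 2. Their product is the cycle of length 15, whose term covers both of them but not the symmetric edge. Hence $d^*(E)=1$. A term with fewer than 15 variables that covers both maps into a proper part of that cycle, and so it has weight 2.

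## 3 A Gap Theorem

We now enlarge the gap of Example 1 and make it hold for every language. A *product instance* consists of structures $A_j$, for $j\in[c]$, and a structure $B$. They share a signature $\sigma$ with arities between 1 and 3, and the $A_j$ share a domain $D$. We put $P=\prod_j A_j$.

A nonempty family $H$ of maps $[m]\to[c]$ is *$u$-surjective* if every subset of $[m]$ with more than $u$ elements is mapped onto $[c]$ by some member of $H$. The next lemma is a standard use of universal hashing [12].

**Lemma 2.** *Let $m\ge c\ge2$. The family of all maps $[m]\to[c]$ is $(c-1)$-surjective. If $m$ is prime, the maps $x\mapsto((\alpha x+\beta)\bmod m)\bmod c$, for $\alpha,\beta\in[m]$, form a $2c^2$-surjective family.*

*Proof.* The first claim is immediate. For the second, choose $\alpha,\beta$ uniformly, let $h$ be the resulting map, and fix $j\in[c]$. The events $h(x)=j$ are pairwise independent and have a common probability of at least $\lfloor m/c\rfloor/m\ge1/(2c)$. By Chebyshev's inequality, $j\notin h(\Gamma)$ with probability at most $2c/|\Gamma|$. If $|\Gamma|>2c^2$, these probabilities sum over $j$ to less than 1. ∎

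The next step distributes the $c$ factors among $m$ structures.

**Lemma 3.** *Given a product instance and a $u$-surjective family $H$, there are structures $A^*_x$, for $x\in[m]$, and $B^*$ such that, for every nonempty $\Gamma\subseteq[m]$:*

*(a) if $\prod_{x\in\Gamma}A^*_x\to B^*$, then $\prod_{j\in h(\Gamma)}A_j\to B$ for some $h\in H$;*

*(b) if $|\Gamma|>u$ and $P\to_v B$, then $\prod_{x\in\Gamma}A^*_x\to_v B^*$.*

*Proof.* The new signature has a copy $\sigma_h$ of $\sigma$ for each $h\in H$, and one more binary symbol $S$. Fix $o\in D$. The structure $A^*_x$ has domain $D$. It interprets $\sigma_h$ as $A_{h(x)}$ interprets $\sigma$, and it interprets $S$ as $\{o\}\times D$.

Let $B_h$ be a copy of $B$ over $\sigma_h$ in which all other symbols, including $S$, hold on all tuples. Let $B^*$ be the disjoint union of the $B_h$.

(a) In the product, $S$ joins $(o,\dots,o)$ to every element. So the image of a homomorphism lies in a single $B_h$. Precompose this homomorphism with the map $(a_j)_{j\in h(\Gamma)}\mapsto(a_{h(x)})_{x\in\Gamma}$, which sends $\sigma$-facts to $\sigma_h$-facts.

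(b) Choose $h$ with $h(\Gamma)=[c]$, and choose $x_j\in\Gamma$ with $h(x_j)=j$ for each $j$. Projection onto the coordinates $x_j$ sends $\sigma_h$-facts to facts of $P$. It sends a set of at most $v$ elements to a set of at most $v$ elements, which in turn maps to $B_h$. The symbols outside $\sigma_h$ impose no condition there. ∎

We next pass to graphs. Representing facts by directed paths is an idea from [6]. We need a version that is linear in the number of facts and also preserves the relation $\to_v$.

**Lemma 4.** *Consider a signature with $s$ symbols, of arities between 1 and 3. There are an integer $r=O(s)$ and graphs $\Phi(A)$ and $\Psi(B)$, of sizes $O(r\|A\|)$ and $O(r\|B\|+r^2)$, such that for every nonempty finite family of structures $(A_j)$:*

*(a) if $\prod_j\Phi(A_j)\to\Psi(B)$, then $\prod_jA_j\to B$;*

*(b) if $\prod_jA_j\to_{rv}B$, then $\prod_j\Phi(A_j)\to_v\Psi(B)$.*

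*Proof.* Let the symbols be $R_1,\dots,R_s$, with arities $r_1,\dots,r_s$. The *letters* of a structure are its elements and two new objects $\top$ and $\bot$. The *word* of a fact $R_i(\bar a)$ is $WW$, where

$$W=\top\,b_1\cdots b_s,\qquad b_i=\top\bar a,\qquad b_l=\bot^{1+r_l}\ \text{ for }l\ne i.$$

The *blank word* is formed in the same way, with every block $b_l$ filled with $\bot$. All words have the same length $r$, and $e_p$ denotes the $p$-th letter of a word $e$.

The vertices of $\Phi(A)$ are the letters of $A$ and the *pairs* $(e,p)$, where $e$ is the word of a fact and $1\le p\le r$. The edges go from $e_p$ to $(e,p)$ and from $(e,p)$ to $(e,p+1)$.

The graph $\Psi(B)$ is built likewise, with the blank word included. It also has a directed path $y_1,\dots,y_{r-1}$ and vertices $z_1,\dots,z_r$. Every letter and every $z_p$ has an edge to every $y_q$. Finally, $z_p$ has an edge to every pair with position $p$.

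In the product graph, a vertex is *aligned* if all its coordinates are pairs with the same position $p$. We write it $(\mathbf e,p)$, where $\mathbf e$ is a vector of words, and we write $\mathbf e_q$ for the vector of their $q$-th letters.

(a) Let $g$ be a homomorphism. Take a fact $R_i(\bar{\mathbf a})$ of $\prod_jA_j$, and let $\mathbf e$ be the vector of words of its projections. The path $\mathbf e_1,(\mathbf e,1),\dots,(\mathbf e,r)$ has $r$ edges. In $\Psi(B)$, the letters and the $z_p$ have no incoming edges, and the $y$-path has only $r-1$ vertices. Hence there is a word $f$ with $g(\mathbf e,p)=(f,p)$ for all $p$.

For $p\le r/2$ we have $\mathbf e_p=\mathbf e_{p+r/2}$. The only common in-neighbour of $(f,p)$ and $(f,p+r/2)$ is $f_p$, so $g(\mathbf e_p)=f_p$. Taking $p=1$ gives $g(\top,\dots,\top)=\top$. Therefore block $i$ of $f$ begins with $\top$, and $f$ is the word of a fact $R_i(g(\bar{\mathbf a}))$ of $B$. Thus $g$ preserves all facts of $\prod_jA_j$. Elements that occur in no fact can be mapped arbitrarily.

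(b) Let $X$ be a set of at most $v$ vertices of the product graph. Let $X_0$ consist of the elements of $\prod_jA_j$ that lie in $X$ or equal some $\mathbf e_q$ for an aligned vertex $(\mathbf e,p)\in X$. Since $|X_0|\le rv$, there is a homomorphism $g_0$ from the substructure induced by $X_0$ to $B$. Extend it by sending $(\top,\dots,\top)$ to $\top$, and every other letter vector containing $\top$ or $\bot$ to $\bot$.

For an aligned vertex $(\mathbf e,p)\in X$, applying $g_0$ letter by letter gives a word $g_0(\mathbf e)$ of $\Psi(B)$. Indeed, if all words in $\mathbf e$ come from the same symbol, we get the word of a fact of $B$. Otherwise each block is filled with $\bot$ in some coordinate, and we get the blank word. Now map $X$ as follows.

- A vector of letters is mapped by $g_0$.
- An aligned vertex $(\mathbf e,p)$ goes to $(g_0(\mathbf e),p)$.
- Any other vector of pairs goes to $y_p$, where $p<r$ is its least position.
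- A *mixed* vector, containing both letters and pairs, goes to $z_{p+1}$, where $p$ is the position of its first pair. If $p=r$, the vector is isolated and may go anywhere.

The head of every edge is a vector of pairs. If the tail is also a vector of pairs, all positions increase by one along the edge, and the edge is preserved. Otherwise the tail is a letter vector or a mixed vector. If the head is not aligned, its image is some $y_q$, which receives edges from all letters and all $z_p$. If the head is an aligned vertex $(\mathbf e,p)$, the tail is either $\mathbf e_p$ or a mixed vector whose pairs have position $p-1$. Its image is then $g_0(\mathbf e_p)$ or $z_p$, and both have an edge to $(g_0(\mathbf e),p)$. ∎

It remains to build the training set. Its negative examples are chosen so that negated literals cannot help the learner.

**Theorem 1.** *From a product instance and a $u$-surjective family $H$ of maps $[m]\to[c]$, one can construct an integer $r=O(|H||\sigma|)$ and a training set $E$ of graphs, with $m$ positive and $m^3+1$ negative examples, such that in every language:*

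1. *every term that covers a positive example has weight at least 1;*
2. *if $P\not\to B$, then $d^*(E)=1$;*
3. *if $P\to_{rv}B$, then every term with at most $v$ variables that covers more than $u$ positive examples has weight greater than $m^2$;*
4. *if no $A_j$ has a homomorphism to $B$, then some plain concept correctly classifies all examples except one negative example $U$.*

*The size of $E$, and the construction time up to logarithmic factors, are at most $\max_j\|A_j\|\cdot\mathrm{poly}(m,|H|,|\sigma|,\|B\|)$.*

*Proof.* Apply Lemmas 3 and 4, and put $G_x=\Phi(A^*_x)$ and $K=\Psi(B^*)$. The positive examples are the $G_x$. The negative examples are the disjoint union $U$ of all the $G_x$, together with $m^2$ copies of $G_x\times K$ for each $x$. Each example is placed on its own domain. The size and time bounds follow from the constructions.

(1) Each $G_x$ is an induced subgraph of $U$, so a term that covers $G_x$ also covers $U$.

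(2) The plain term of $\prod_{x\in[m]}G_x$ covers every positive example, by projection. If it covered some $G_x\times K$, we would have $\prod_xG_x\to K$. By Lemmas 4(a) and 3(a), some subproduct of the $A_j$ would map to $B$, and hence so would $P$. The term therefore has weight 1. By (1), no concept has distance 0.

(3) Let $t$ have at most $v$ variables and cover $G_y$ for all $y\in\Gamma$, where $|\Gamma|>u$. Choose satisfying assignments $\theta_y$. The assignment $\theta=(\theta_y)_{y\in\Gamma}$ takes at most $v$ values in $\prod_{y\in\Gamma}G_y$. By Lemmas 3(b) and 4(b), the subgraph induced by these values has a homomorphism $g$ to $K$.

Fix $x\in\Gamma$ and consider the assignment $(\theta_x,g\circ\theta)$ in $G_x\times K$. An unnegated atom or equality of $t$ holds under every $\theta_y$, and so it holds in both coordinates. An atom or equality that is negated in $t$ fails in the first coordinate, and so it fails in $G_x\times K$. Thus $t$ covers all $m^2$ copies of this graph, as well as $U$.

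(4) Take the concept $\{t_{G_x}:x\in[m]\}$. If $G_x\to G_y\times K$, then $G_x\to K$. Lemmas 4(a) and 3(a) would then give $A_j\to B$ for some $j$. ∎

We shall use the following consequence of part 1.

> (∗) A grouping whose groups have at most $u$ members costs at least $\lceil m/u\rceil$. The same bound holds for the distance of a concept whose terms cover at most $u$ positive examples each.

## 4 Lower Bounds

### 4.1 Length of Clauses

Cycles of prime length are the usual source of long fitting queries; see, for example, [7]. Theorem 1 turns them into a lower bound for approximate solutions. This bound applies to any learner that writes out its clauses, whatever its computational power.

**Theorem 2.** *In every language, the following hold.*

*(a) Fix integers $m>k\ge1$. There are training sets of graphs, with $m$ positive examples and arbitrarily large size $n$, such that $d^*(E)=1$ and every concept at distance less than $\lceil m/k\rceil$ has a term with $\Omega(n^{k+1})$ variables.*

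*(b) Fix $0<\varepsilon<1$. There are arbitrarily large training sets of graphs such that $d^*(E)=1$ and every concept at distance at most $m^{1-\varepsilon}$ has a term with $2^{n^{\Omega(\varepsilon)}}$ variables.*

*Proof.* Let the $A_j$ be directed cycles whose lengths are distinct odd primes, padded with isolated elements to a common domain. Let $B$ be a symmetric edge. Apart from isolated elements, $P$ is one cycle whose odd length $L$ is the product of the primes. Thus $P\not\to B$, but $P\to_{L-1}B$.

Theorem 1 gives $d^*(E)=1$. By (∗), a concept at distance less than $\lceil m/u\rceil$ has a term that covers more than $u$ positive examples. This term has weight less than $m$. By part 3 of Theorem 1, it has more than $\lfloor(L-1)/r\rfloor$ variables.

For (a), let $c=k+1$ and let $H$ contain all maps, so that $u=k$ and $r$ is constant. By Bertrand's postulate, the primes can be chosen between $N$ and $2^cN$ for any large $N$. Then $n=\Theta(N)$ and $L\ge N^{k+1}$.

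For (b), use the first $c$ odd primes and let $c$ grow. Take the second family of Lemma 2, with $u=2c^2$ and $m$ the least prime above $u^{1/\varepsilon}$. Then $m/u>m^{1-\varepsilon}$ and $L\ge3^c$, while $n$ and $r$ are at most $c^{O(1/\varepsilon)}$. ∎

### 4.2 Running Time

A learner might avoid long clauses by representing them implicitly, as groups of examples. We show that this does not make the problem easy.

The product of $c$ structures of size $N$ can address $N^c$ memory cells. The reduction in [6] uses such addresses for a square tiling, which would lose a constant factor in the exponent here. We instead check a computation by sorting its memory accesses, a method taken from [13, 14].

We consider nondeterministic multitape Turing machines that read one input symbol per step from a one-way tape, with blanks after the end. Their work tapes are initially blank, and they idle after accepting. Copying the input to a work tape puts any multitape machine into this form with linear additional time.

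**Lemma 5.** *Fix such a machine $M$. Given a word $\omega$ and integers $c\ge2$ and $b\ge1$ with $2^b\ge|\omega|$, one can construct in time $2^b(bc)^{O(1)}$ a product instance with $c$ factors, $(bc)^{O(1)}$ symbols and a two-element structure $B$, such that*

$$P\to B\iff M\text{ accepts }\omega\text{ in fewer than }2^{bc}\text{ steps}.$$

*Moreover, no $A_j$ has a homomorphism to $B$.*

*Proof.* Put $q=bc$. An *address* is a number $a\in[2^q]$, written with $c$ digits in base $2^b$. Each address carries a register $X[a]$ of $q^{O(1)}$ bits.

A *box* is a relation $\prod_j\rho_j$ between addresses, where each $\rho_j$ is the graph of a partial function on digits. A *rule* consists of a box and a Boolean circuit of size $q^{O(1)}$. It requires the circuit to accept $(X[a],X[a'])$ for every pair $(a,a')$ in the box.

Each of the following relations is a union of at most $c$ boxes.

- The identity, possibly restricted to addresses with a given value in a given bit.
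- The relation that flips a given bit.
- The successor relation, split according to the digit at which the carry stops.
- The identity restricted to the steps at which a given input symbol is read. Here we use that $\omega$ occupies only addresses whose $c-1$ high digits are zero.

Consequently, $q^{O(1)}$ rules can impose the following conditions.

1. The register $X[a]$ contains $a$ and the input symbol read at step $a$.
2. It contains a transition of $M$ on that input symbol, and the head positions before the transition. States and positions are initial at $a=0$ and follow the transitions from $a$ to $a+1$. The state at $a=2^q-1$ is accepting.
3. For each work tape, the records (position, step, symbol read, symbol written) pass through a Beneš network. Each of its $2q-1$ layers pairs the addresses that differ in one prescribed bit, and either keeps or exchanges the records of each pair. Such a network realizes every permutation [15]. Each register stores its record before and after every layer.
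4. The records leaving the network increase lexicographically in (position, step). If a record has the same position as its predecessor, it reads the symbol that the predecessor wrote. Every other record reads a blank.

Conditions 3 and 4 can be met exactly when every read returns the last symbol written in that cell, or a blank on the first visit. So the rules are satisfiable exactly when $M$ accepts in fewer than $2^q$ steps.

Since a box is a partial function, the gate values of a rule on $(a,a')$ can be stored in fresh bits of $X[a]$. Each rule then becomes $q^{O(1)}$ clauses of three literals on the bits of two registers. Let $\Lambda$ be the set of bit positions in a register.

Give each $A_j$ the domain $[2^b]\times\Lambda$, and give $B$ the domain $\{0,1\}$. Introduce a ternary symbol for each clause of each rule. Suppose the rule has box $\prod_j\rho_j$, and the $i$-th literal of the clause uses bit $\lambda_i$ of register number $s_i\in\{0,1\}$. In $A_j$, the symbol holds on the triples

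$$\big((\alpha_{s_1},\lambda_1),(\alpha_{s_2},\lambda_2),(\alpha_{s_3},\lambda_3)\big),\qquad(\alpha_0,\alpha_1)\in\rho_j.$$

In $B$, it holds on the triples of bit values that satisfy the clause.

Identify bit $\lambda$ of $X[a]$ with the element $((a_j,\lambda))_j$ of $P$, where the $a_j$ are the digits of $a$. The facts of $P$ are then precisely the instances of the clauses. Hence $P\to B$ iff the rules are satisfiable.

Finally, a homomorphism from $A_j$ to $B$ would give, by projection, a solution in which $X[a]$ depends only on $a_j$. This contradicts condition 1. ∎

We need two published facts.

- For every integer $c\ge2$ and real $1\le c'<c$, some language is accepted by a nondeterministic multitape machine in time $O(N^c)$, but by none in time $O(N^{c'})$ [16].
- Nondeterministic multitape machines simulate nondeterministic random access machines with polylogarithmic overhead [13].

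Berkholz [17] uses a hierarchy theorem in a similar way to obtain unconditional bounds for consistency tests.

**Theorem 3.** *In every language, the following hold for training sets of graphs that become consistent when one example is deleted.*

*(a) Fix integers $m>k\ge1$ and a real $\delta>0$. On training sets with $m$ positive and $m^3+1$ negative examples, no deterministic algorithm running in time $O(n^{k+1-\delta})$ has ratio less than $\lceil m/k\rceil$. Nor can a nondeterministic algorithm with this running time accept when $d^*(E)\ge\lceil m/k\rceil$ and reject when $d^*(E)=1$.*

*(b) For fixed $0<\varepsilon<1$, it is NEXP-hard to distinguish $d^*(E)>m^{1-\varepsilon}$ from $d^*(E)=1$, and NEXP-hard to achieve the ratio $m^{1-\varepsilon}$.*

*Proof.* Apply Lemma 5 to a machine $M$ and a word $\omega$ of length $N$, with $2^{bc}$ greater than the running time of $M$. Then apply Theorem 1, whose part 4 gives the claim about deleting one example. Consider an algorithm of ratio $R<\lceil m/u\rceil$.

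If $M$ rejects $\omega$, then $d^*(E)=1$. The algorithm returns either a number less than $\lceil m/u\rceil$ or, by (∗), a grouping with a group of more than $u$ members.

If $M$ accepts $\omega$, then $P\to B$, so part 3 of Theorem 1 applies for every $v$. Every group with more than $u$ members has weight greater than $m^2\ge R\,d^*(E)$. Hence a returned grouping contains no such group. Neither does an optimal grouping, so (∗) gives $d^*(E)\ge\lceil m/u\rceil$, and a returned number is at least this large.

Thus either kind of output tells us whether $M$ accepts $\omega$.

For (a), we may assume $\delta\le1/2$. Put $c=k+1$ and let $H$ contain all maps, so that $u=k$. Choose $M$ with running time $O(N^c)$ whose language is not in nondeterministic time $O(N^{c-\delta/2})$. We can take $b=\log_2N+O(1)$. The size of $E$ and its construction time are then at most $N(\log N)^{O(1)}$. An algorithm of either excluded kind would accept the language of $M$ in time $N^{c-\delta}(\log N)^{O(1)}$. The same bound would hold on a nondeterministic multitape machine, a contradiction.

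For (b), let $M$ accept any language in NEXP. Take $b=\lceil\log_2N\rceil+1$ and a sufficiently large $c=N^{O(1)}$. Choose $u$, $m$ and $H$ as in the proof of Theorem 2(b). The reduction takes polynomial time, and $m/u>m^{1-\varepsilon}$. ∎

Part (a) shows that a deterministic algorithm running in time $O(n^k)$ has ratio at least $m/k$ for every $m>k$. Therefore no deterministic polynomial-time algorithm has ratio $o(m)$. Since $d^*(E)\ge1$ on our instances, this also excludes the guarantee $(d^*(E)+1)\ln m$ of [1].

The proof of (b) has a consequence for consistent data too. Delete the example $U$. The remaining set is always fitted by a union of conjunctive queries. If $M$ rejects, one query suffices. If $M$ accepts, every fitting union needs more than $m^{1-\varepsilon}$ terms, even when negated atoms and inequalities are allowed. This widens the gap of [5, 6] from one versus two to one versus $m^{1-\varepsilon}$.

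### 4.3 Propositional Horn Theories

The definitions of Section 2.2 apply unchanged to Boolean examples and terms with at most one negated variable. Here we adapt the graph product reductions of [9, 10] to the merging distance.

We use two facts about an undirected graph with $\nu$ vertices, chromatic number $\chi$ and fractional chromatic number $\chi_f$. First, $\chi\le(1+\ln\nu)\chi_f$ [18]. Second, for every $\gamma>0$, it is NP-hard to approximate $\chi$ within $\nu^{1-\gamma}$ [19].

**Theorem 4.** *For propositional Horn theories and fixed $0<\varepsilon<1$, achieving the ratio $m^{1-\varepsilon}$ is NP-hard.*

*Proof.* Take $\ell=\lceil4/\varepsilon\rceil$ disjoint copies of the graph, with one Boolean variable per vertex. We describe an example by its set of false variables. The positive examples are the $m=\nu^\ell$ sets $Z$ containing exactly one vertex from each copy. The negative examples are the empty set, the singletons, and the sets $Z\cup e$, where $Z$ is positive and $e$ is an edge of one copy.

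Fix an optimal colouring. For each choice of one colour class per copy, take the conjunction of all variables outside the chosen classes. These terms cover every positive example and no set $Z\cup e$. Hence

$$d^*(E)\le(1+\ell\nu)\chi^\ell.$$

By linear programming duality, there are nonnegative vertex masses that sum to $\chi_f$ and give each independent set mass at most 1. Give each positive example the product of the masses of its vertices. Each example has mass at most 1, and the total is $\chi_f^\ell$.

Let a Horn term $t$ cover a nonempty set $\Gamma$ of positive examples. Let $F$ be the set of variables that do not occur unnegated in $t$, so that every member of $\Gamma$ is contained in $F$.

- If $F$ contains no edge, then $\Gamma$ has mass at most 1. Also $w(t)\ge1$, because $t$ covers the empty set or a singleton.
- If $F$ contains an edge $e$, then $t$ covers $Z\cup e$ for every $Z\in\Gamma$. At most two sets $Z$ give the same union, so $w(t)\ge|\Gamma|/2$.

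In both cases the mass of $\Gamma$ is at most $2w(t)$. An uncovered example costs at least its mass, so $d^*(E)\ge\chi_f^\ell/2$.

The cost of a grouping can be computed in polynomial time. For each group, it suffices to try the conjunction of the variables true throughout the group, with at most one negated variable added. So an algorithm of ratio $m^{1-\varepsilon}$ yields a number $\hat d$ between $d^*(E)$ and $m^{1-\varepsilon}d^*(E)$. For large $\nu$,

$$\chi\le(1+\ln\nu)(2\hat d)^{1/\ell}\le(1+\ln\nu)(2+2\ell\nu)^{1/\ell}\,\nu^{1-\varepsilon}\chi\le\nu^{1-\varepsilon/2}\chi .$$

The result follows from [19]. ∎

## 5 A Matching Algorithm

We return to first-order terms over a fixed signature. Let $\mathcal L$ consist of the plain terms, the Horn terms, or all terms. The algorithm in Figure 1 generalizes small groups of examples, in the tradition of [3, 20].

For a group $\Gamma$, introduce one variable for each element of the product of its members. Let $\mathrm{Lit}(\Gamma)$ be the set of literals on these variables that hold in every member of $\Gamma$ under the corresponding projection.

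> **Input:** A training set $E$ and an integer $k\ge1$.
>
> **Output:** A grouping and a concept.
>
> 1. For each nonempty set $\Gamma$ of at most $k$ positive examples, list the maximal subsets of $\mathrm{Lit}(\Gamma)$ that form terms of $\mathcal L$.
> 2. Let $t_\Gamma$ be a listed term of least weight.
> 3. Using the weights $w(t_\Gamma)$, find a cheapest grouping whose groups have at most $k$ members. Return it together with its terms $t_\Gamma$.

**Figure 1:** MergeGroups$(E,k)$

**Theorem 5.** *Fix a signature, an integer $k\ge1$ and one of the three languages above. MergeGroups returns a concept at distance at most $\lceil m/k\rceil\,d^*(E)$ whose terms have at most $n^k$ variables. It runs in polynomial time with an NP oracle.*

*Proof.* Let $t\in\mathcal L$ cover $\Gamma$, and choose a satisfying assignment in each member of $\Gamma$. Replace each variable of $t$ by its vector of values. The resulting term belongs to $\mathcal L$, is contained in $\mathrm{Lit}(\Gamma)$ and implies $t$. Any maximal listed term containing it also implies $t$, and so has weight at most $w(t)$. Hence $w(t_\Gamma)=w(\Gamma)$.

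Split each group of an optimal grouping into at most $\lceil m/k\rceil$ parts of size at most $k$. No part weighs more than the group it came from. So step 3 finds a grouping of cost at most $\lceil m/k\rceil\,d^*(E)$, and Lemma 1 bounds the distance.

There are at most $m^k$ candidate groups. Each has $n^{O(k)}$ literals. It has one maximal term in the plain and unrestricted languages, and at most $n^{O(k)}$ in the Horn language. Testing whether a term covers an example is in NP, and so is the decision version of step 3. ∎

Theorems 2(a) and 5 together determine the required clause length. For fixed $k\ge1$ and $m\ge k(k+1)$, and every ratio $R$ with $\lceil m/(k+1)\rceil\le R<\lceil m/k\rceil$, the number of variables needed in the worst case is $\Theta(n^{k+1})$.

For plain terms and the same range of $m$, the exponent in the nondeterministic part of Theorem 3(a) is also exact. In this language, $w(\Gamma)$ is the number of negative examples to which the product of $\Gamma$ maps. With a fixed number of examples, a machine can guess and check such homomorphisms for all groups of at most $k+1$ members in time $n^{k+1}(\log n)^{O(1)}$. It accepts if they show that every grouping into such groups costs at least $\lceil m/k\rceil$. This is possible when $d^*(E)\ge\lceil m/k\rceil$. It is impossible when $d^*(E)=1$, since some such grouping then costs at most $\lceil m/(k+1)\rceil<\lceil m/k\rceil$.

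## 6 Conclusion

Under the distance of [1], the logarithmic guarantee for bounded-width DNF does not extend to propositional Horn theories in polynomial time unless P = NP. It does not extend to first-order clausal theories at all. There, polynomially long clauses or deterministic polynomial time can improve on the empty concept's worst-case ratio by only a constant factor, and one mislabelled example is enough to cause this.

Two questions remain. First, our unconditional time bound does not cover randomized algorithms that return only a number or a grouping, and our algorithm uses an NP oracle. The deterministic and randomized complexities of a given ratio are therefore not settled. Second, the construction relies on a distance that charges the same amount for deleting any clause. A distance that charges by length would penalize the long clauses used here, and its approximability needs a separate study.
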